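# Does the Affine Constraint Matter for Noisy High-Dimensional Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods cluster points near affine subspaces either with or without requiring the coefficients to sum to one. You, Li, Robinson and Vidal proved that both versions are subspace-preserving for noiseless data in high ambient dimension, and concluded that the constraint hardly matters there. This paper shows that Gaussian noise reverses that conclusion in their own random model. Consider $N$ points in $\mathbb R^D$ with noise variance $\sigma^2$ per coordinate. In sufficiently high dimension, the constrained sparse and least squares methods succeed for every regularization parameter as long as $\sigma^4D\ll N$, which is the information-theoretic limit. Without the constraint, the threshold falls to $\sigma^4D\asymp\sqrt N$. Above it, no convex sign-blind regularizer yields an affinity from which any algorithm can beat random guessing, provided the affinity is subject to a vanishing perturbation. For least squares, the separation extends down to dimensions slightly above $\sqrt N$.

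## 1. Introduction

Images and feature trajectories have many coordinates, but those belonging to one object often lie near a low-dimensional subspace. Self-expressive methods identify these groups by writing each column of a data matrix $X\in\mathbb R^{D\times N}$ as a combination of the columns. For noisy data they solve

$$\min_{C\in\Omega}\ f(C)+\tfrac\lambda2\|X-XC\|_F^2, \tag{1}$$

and apply spectral clustering to the affinity $W=|C|+|C|^\top$. Sparse subspace clustering (SSC) [2] takes $f=\|\cdot\|_1$ and requires a zero diagonal. Least squares regression (LSR) [3] takes $f=\frac12\|\cdot\|_F^2$ and $\Omega=\mathbb R^{N\times N}$.

**Affine subspace clustering.** When the subspaces miss the origin, one may solve instead

$$\min_{C\in\Omega}\ f(C)+\tfrac\lambda2\|X-XC\|_F^2\quad\text{s.t.}\quad \mathbf 1^\top C=\mathbf 1^\top. \tag{2}$$

The resulting methods are called A-SSC and A-LSR. You et al. [1] compared the noiseless versions of (1) and (2) on $n$ random affine subspaces of dimension $d$. They proved that there are no connections between different subspaces when $D\ge n(d+1)$ and $D\ge n(d+1)-1$, respectively. From this and from experiments, they concluded that the constraint has a negligible effect on clustering performance in high dimension.

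**Is the effect still negligible under noise?** Without noise, extra dimensions only help. With noise, each dimension also corrupts the inner products between points, and eventually false connections cannot be avoided. One must then study clustering accuracy itself:

> *How much noise can (1) and (2) tolerate before the clustering fails, and is the answer the same for both?*

**Contributions.** We add Gaussian noise to the synthetic model of [1] and determine both thresholds. For $D\gg N^2\log^2N$, the limiting accuracies are as follows. The value $1/n$ is that of random guessing.

| | $1\ll\sigma^4D\ll\sqrt N$ | $\sqrt N\ll\sigma^4D\ll N$ | $\sigma^4D\gg N$ |
|---|---|---|---|
| With the constraint | $1$ | $\mathbf 1$ | $1/n$ |
| Without the constraint | $1$ | $\mathbf{1/n}$ | $1/n$ |

The first row holds for A-SSC and A-LSR with every $\lambda$. The last column holds for every algorithm. In the second row, success is attained by LSR. Failure in the middle column holds for every convex regularizer that depends only on $|C|$, every $\lambda$, and every algorithm applied to the affinity after a vanishing random perturbation.

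We prove two further results. For LSR, the gap persists at moderate dimensions such as $D=N^{3/4}$. Also, if the offsets of the subspaces are shortened below a sharp threshold, the constraint makes the spectral embedding fail at noise levels where LSR succeeds.

The cause is the absolute value in the affinity. The constraint places all off-diagonal coefficients near a common positive value, so taking absolute values loses nothing. Without it, the coefficients have nearly random signs, and the absolute value removes the signal to first order.

## 2. Background

### 2.1 A noisy random affine subspace model

**Definition 1.** Fix $n\ge2$, $d\ge2$ and $r>0$. Draw the following independently:

- for $\ell\le n$, a uniform unit vector $w_\ell\in\mathbb R^D$ and a uniform orthonormal frame $U_\ell\in\mathbb R^{D\times d}$;
- for $j\le N$, a uniform label $y_j\in\{1,\dots,n\}$, a uniform unit vector $a_j\in\mathbb R^d$, and $z_j\sim\mathcal N(0,I_D)$.

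The data points are
$$x_j=\bar x_j+\sigma z_j,\qquad \bar x_j=r\,w_{y_j}+U_{y_j}a_j .$$

For $r=1$ and $\sigma=0$ this is the synthetic model of [1], except that the cluster sizes are random.

We let $N\to\infty$, with $D$, $\sigma$ and $\lambda$ depending on $N$. The noise in an inner product $x_i^\top x_j$ has size
$$\tau:=\sigma^2\sqrt D .$$
**Throughout, we assume $\sigma\to0$ and $\tau\to\infty$.** Thus classification would be easy if the subspaces were known, but a single inner product says little.

We write $L=\log N$, and $a\ll b$ for $a/b\to0$. Limits of random quantities are in probability, and "whp" means with probability tending to one.

### 2.2 Spectral clustering and measures of success

We set the diagonal of $W$ to zero and use normalized spectral clustering [8]. The *embedding* $V\in\mathbb R^{N\times n}$ consists of the $n$ leading solutions of $Wv=\mu\operatorname{diag}(W\mathbf 1)v$. It is normalized so that $V^\top\operatorname{diag}(W\mathbf 1)V$ equals the mean degree times $I$. Its rows are grouped by any constant-factor approximation to $k$-means.

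The accuracy ACC is the fraction of correct labels, maximized over renamings of the groups. Let $P_0$ project onto the span of the centered cluster indicators, and let $P_V$ project onto the columns of $V$. The *overlap* is
$$\mathrm{OV}=\|P_0P_V\|_F^2/(n-1)\in[0,1].$$

**Definition 2.** A statistic is *uninformative* if it agrees whp with one whose mutual information with $y=(y_1,\dots,y_N)$ is $o(N)$.

**Lemma 1.** *Every clustering computed from an uninformative statistic has $\mathrm{ACC}\to1/n$.*

Our main lower bound allows arbitrary computation on the affinity, so it limits the precision with which the affinity is read.

**Definition 3.** The affinity *at precision* $\delta\ge0$ is
$$W_\delta=W+\delta\,\frac{\|W\|_F}{N}\,\Xi,$$
where $\Xi$ is symmetric, with zero diagonal and independent standard normal entries above it.

## 3. Noisy Affine Subspace Clustering in High Dimension

All proofs are in Appendix A.

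### 3.1 Clustering via formulation (2)

Noise adds approximately $\sigma^2DI$ to the Gram matrix and so acts as a ridge penalty. Define
$$\gamma=\sigma^2D+1/\lambda\ \ \text{for A-LSR},\qquad \gamma=\sigma^2D\ \ \text{for A-SSC}.$$

**Theorem 1.** *Suppose that $\sigma^4D\ll N$ and $\gamma\gg N\tau L$. Apply spectral clustering to the A-LSR or A-SSC affinity, either exactly or at precision $\delta\ll N^{3/2}/\gamma$.*

1. *If $r^2>1/d$, then $\mathrm{OV}\to1$ and $\mathrm{ACC}\to1$.*
2. *If $r^2<1/d$, then $\mathrm{OV}\to0$.*

The condition on $\gamma$ holds for both methods and **every** $\lambda$ if $D\gg N^2L^2$. For A-LSR with $\lambda=N^{-2}$, it holds without any further condition on $D$. The model of [1] has $r=1$ and falls under the first case.

The proof shows that every off-diagonal coefficient is positive. The successful affinity is therefore a complete graph, and its success cannot be explained by the subspace-preserving property.

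The noise range in Theorem 1 is optimal.

**Proposition 1.** *If $\sigma^4D\gg N$, then $X$ is uninformative.*

### 3.2 Clustering via formulation (1)

Call $f$ *sign-blind* if $f(C)=f(|C|)$. Examples include the $\ell_1$ norm, the squared Frobenius norm, the elastic net, ordered weighted $\ell_1$ norms and mixed norms. We do not require $f$ to separate over entries or columns.

**Theorem 2.** *Suppose that*
$$D\gg N^2L^2,\qquad \sigma^4D\gg\sqrt N,\qquad \delta\gg N/\sqrt D .$$
*Let $C$ solve (1) with any $\lambda>0$, where $\Omega$ is the set of zero-diagonal matrices and $f$ is any finite, convex, sign-blind function. Then $W_\delta$ is uninformative. The same holds for LSR with a free diagonal.*

The parameter $\lambda$ may depend on the magnitudes $|x_i^\top x_j|$, $i\ne j$. This covers the tuning rule of [2], which is also used in [1].

The threshold $\sqrt N$ is attained.

**Proposition 2.** *Suppose that $D\gg N^2L^2$ and $\sigma^4D\ll\sqrt N$. For every $r>0$, every $\lambda$ and every precision $0\le\delta\le1$, LSR followed by spectral clustering has $\mathrm{OV}\to1$ and $\mathrm{ACC}\to1$.*

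### 3.3 Comparison and discussion

These four results give the table in Section 1. The two formulations can also be compared at the same precision. When $\sqrt N\ll\sigma^4D\ll N$, there is a sequence $\delta\to0$ with
$$\frac N{\sqrt D}\ll\delta\ll\frac{\sqrt N}{\tau}\cdot\frac N{\sqrt D}.$$
At this precision and for $r=1$, A-SSC has accuracy tending to $1$ and SSC has accuracy tending to $1/n$, whatever their parameters.

The constraint can also be harmful. If $D\gg N^2L^2$, $r^2<1/d$ and $\sigma^4D\ll\sqrt N$, then LSR has overlap tending to $1$, while A-LSR and A-SSC have overlap tending to $0$. The constrained methods asymptotically compute principal components. These reveal the clusters when the squared offset $r^2$ exceeds the variance $1/d$ of each direction within a subspace.

## 4. Noisy Affine Subspace Clustering in Moderate Dimension

The proof of Theorem 2 needs the Gram matrix to be close to a multiple of the identity. For LSR, a different argument applies even when $D$ is much smaller than $N$. It concerns the exact, unperturbed affinity.

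**Theorem 3.** *Suppose that $\sigma^4D\ge\sqrt N L^4$ and that $D/N$ is bounded away from $1$. For every deterministic sequence $\lambda>0$, the LSR embedding satisfies $\mathrm{OV}\to0$. Moreover, for every fixed $\delta>0$, adding independent $\mathcal N(0,\delta^2/N)$ variables to the entries of $V$ makes it uninformative.*

For example, take $r=1$, $\sigma=1/\log N$ and $D=N^\alpha$ with $1/2<\alpha<1$. The dimension is far above $n(d+1)$, so both noiseless guarantees of [1] hold for the clean points. On the noisy points, A-LSR with $\lambda=N^{-2}$ labels all but a vanishing fraction correctly. The LSR embedding is asymptotically orthogonal to the centered cluster indicators for every $\lambda$.

## 5. Conclusion

In the random model of [1] with Gaussian noise, the affine constraint raises the clustering threshold from $\sigma^4D\asymp\sqrt N$ to the optimal $\sigma^4D\asymp N$. High ambient dimension alone therefore does not make the constraint negligible.

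These results are asymptotic and concern strong noise without preprocessing. Theorem 2 does not cover nuclear norm penalties or nonnegativity constraints, which are not sign-blind. The behavior of SSC and A-SSC for $D\lesssim N^2L^2$ is not determined here.

## Appendix A. Proofs

Estimates below hold whp. Implicit constants may depend on $n,d,r$, and in Section A.6 on the distance of $D/N$ from $1$. We use standard Gaussian concentration and singular value bounds [17].

The symbols $\|\cdot\|$ and $\|\cdot\|_{\max}$ denote the operator (or Euclidean) norm and the largest absolute entry. The symbol $\circ$ is the entrywise product, and $\operatorname{off}$ sets the diagonal to zero. Put
$$k=n(d+1),\quad J=I-\tfrac1N\mathbf 1\mathbf 1^\top,\quad G=X^\top X=\sigma^2DI+H,\quad \bar G=\bar X^\top\bar X .$$

### A.1 Technical lemmas

*Proof of Lemma 1.* We may assume that the statistic has mutual information $o(N)$ with $y$. If it were independent of $y$, Hoeffding's inequality would bound the probability of $\mathrm{ACC}\ge1/n+\epsilon$ by $n!\,e^{-2\epsilon^2N}$. Data processing for relative entropy therefore bounds the true probability by $(o(N)+\log2)/(2\epsilon^2N-\log n!)$. Also, $\mathrm{ACC}\ge1/n$ always. ∎

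We will use the following consequence of the chain rule and the convexity of relative entropy. If $y$ and $T'$ are measurable with respect to $\mathcal F$, then for any probability kernel $Q$,
$$I(y;T)\le I(y;T,T')\le I(y;T')+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid\mathcal F)\,\|\,Q(\cdot\mid T')\big). \tag{3}$$

**Lemma 2.** *We have $\|H\|_{\max}\lesssim\tau L$ and $\|H-\bar G\|\lesssim\sigma N+\tau\sqrt N$. The latter bound is $O(\tau\sqrt N)$ if $D\ge N^2$. There are projections $P_1,P_2$, orthogonal to each other, to $P_0$ and to $\mathbf 1$, such that in operator norm*
$$\tfrac nNJ\bar GJ=r^2P_0+\tfrac1dP_1+o(1), \tag{4}$$
$$\tfrac nNJ(\bar G\circ\bar G)J=\big(r^4+\tfrac1d\big)P_0+\tfrac{2r^2}dP_1+\tfrac2{d(d+2)}P_2+o(1). \tag{5}$$

*Proof.* The entrywise bound follows from Bernstein's inequality. Let $Z=[z_1,\dots,z_N]$. Since $\bar X$ has bounded columns and rank at most $k$, we have $\|\bar X^\top Z\|\lesssim N$. Also $\|Z^\top Z-DI\|\lesssim\sqrt{DN}+N$. These give the operator bound. If $D\ge N^2$, then $\sigma^2N^2=\tau N^2/\sqrt D\le\tau^2N$.

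Since $D\to\infty$, the vectors $w_\ell$ and the columns of the $U_\ell$ are orthonormal up to $o(1)$. Hence, uniformly in $i,j$,
$$\bar G_{ij}=1_{\{y_i=y_j\}}(r^2+a_i^\top a_j)+o(1).$$
On the unit sphere of $\mathbb R^d$, the kernels $1$, $a^\top b$ and $(a^\top b)^2-1/d$ are multiples of the projections onto spherical harmonics of degrees $0,1,2$. The multiples are $1$, $1/d$ and $2/(d(d+2))$. Applying the law of large numbers to these finitely many harmonics in each cluster gives (4) and (5). ∎

**Lemma 3.** *Let a symmetric affinity be a positive multiple of $\mathbf 1\mathbf 1^\top-I+K$, where*
$$\|K\|\lesssim\beta\ll N,\qquad \|K\mathbf 1\|_\infty\ll N,\qquad \|JKJ-\beta B\|\ll\beta .$$
*Suppose that $B\succeq0$ has a top eigenspace $\mathcal E$ of dimension at least $n-1$, separated from the rest of its spectrum and from zero by a constant gap. Then the columns of $V$ are orthonormal up to $o(1)$, the first is constant, and the others are within $o(1)$ of $\mathcal E$. If $\mathcal E$ is the range of $P_0$, then $\mathrm{OV}\to1$ and $\mathrm{ACC}\to1$.*

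*Proof.* Put $e=K\mathbf 1/(N-1)$ and $F=\operatorname{diag}(\mathbf 1+e)^{-1/2}=I+o(1)$. Up to a factor $1+o(1)$, the columns of $V$ are $F$ times the leading orthonormal eigenvectors of
$$F\mathbf 1\mathbf 1^\top F+FKF+I-F^2. \tag{6}$$
The vector $F^{-1}\mathbf 1$ is an eigenvector of (6) with eigenvalue $N$. Let $\Pi=J+o(1)$ project onto its orthogonal complement. Since $\|e\|\lesssim\beta/\sqrt N$,
$$\|\Pi F\mathbf 1\|^2\le\|(F-F^{-1})\mathbf 1\|^2\lesssim\beta^2/N\ll\beta,\qquad \|I-F^2\|\ll\beta .$$
Thus the compression of (6) by $\Pi$ is $\beta(B+o(1))$. The Davis–Kahan theorem gives the first assertion.

If $\mathcal E$ is the range of $P_0$, then $V$ is within $o(1)$ in Frobenius norm of a matrix whose rows are constant on clusters, with distances $\asymp N^{-1/2}$ between clusters. The fitted matrix of a constant-factor $k$-means solution is then within $o(1)$ of the same matrix. It therefore mislabels $o(N)$ rows; see [9, Lemma 5.3]. ∎

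### A.2 Proof of Theorem 1

Let $E=JHJ/\gamma$. Lemma 2 and the hypotheses give
$$\|E\|_{\max}\lesssim\tau L/\gamma\ll1/N,\qquad \|H-\bar G\|\ll N,\qquad \|E\|\lesssim N/\gamma\ll1 .$$
Define
$$T=(I+E)^{-1}J=J-\tilde E,\qquad \tilde E=E-E(I+E)^{-1}E .$$
Then $\|\tilde E\|_{\max}\le\|E\|_{\max}+2N\|E\|_{\max}^2\le2\|E\|_{\max}$. Consequently,
$$-T_{ij}=1/N+\tilde E_{ij}>0\qquad(i\ne j). \tag{7}$$

*A-LSR.* The constraint says that $I-C=J(I-C)$. The optimality condition is $(J+\lambda JGJ)(I-C)=J$, so $I-C=T/(\lambda\gamma)$. By (7), $W$ is a positive multiple of $\mathbf 1\mathbf 1^\top-I+K$ with $K=N\operatorname{off}(\tilde E)$.

Set $\beta=N^2/\gamma\ll N$. Both $N\|E\|^2$ and $N\|E\|_{\max}$ are $o(\beta)$. Hence
$$\|K\|_{\max}\ll1,\qquad \big\|K-\tfrac N\gamma J\bar GJ\big\|\ll\beta. \tag{8}$$

*A-SSC.* First omit the $\ell_1$ term. With $t=e_j-c_j$, where $e_j$ is the $j$th coordinate vector, column $j$ minimizes $\gamma\,t^\top(I+E)t$ subject to $\mathbf 1^\top t=0$ and $t_j=1$. The unique minimizer is $t=Te_j/T_{jj}$.

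By (7), the corresponding $c_j$ is nonnegative. Its $\ell_1$ norm is therefore $1$, the smallest value allowed by the constraint. So it is the unique A-SSC solution for every $\lambda$, and
$$W_{ij}=-T_{ij}(1/T_{ii}+1/T_{jj}).$$
Since $T_{ii}=1-1/N+O(\|E\|_{\max})$, the matrix $K$ differs from the previous one by $O(\|E\|_{\max})$ in each entry. Thus (8) holds again.

*The embedding.* The perturbation in $W_\delta$ changes $K$ by $O(\delta\sqrt N)=o(\beta)$ in operator norm. It changes the row sums by $O(\delta\sqrt{NL})=o(N)$. By (4) and (8), Lemma 3 applies with $B=(r^2P_0+P_1/d)/n$. The top eigenspace is the range of $P_0$ if $r^2>1/d$, and that of $P_1$ if $r^2<1/d$. ∎

### A.3 Proof of Proposition 1

Write $\bar X=\Psi\Lambda$. Here $\Psi\in\mathbb R^{D\times k}$ collects the $w_\ell$ and $U_\ell$, while $\Lambda$ has bounded columns and depends only on the labels and the $a_j$. Realize each block of $\Psi$ as the polar factor of the corresponding block of a matrix $\Psi'$ with independent $\mathcal N(0,1/D)$ entries. Then $\mathbb E\|\Psi-\Psi'\|_F^2\lesssim1/D$.

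Split the noise into two independent halves, so that $X=X_1+X_2$ with
$$X_1=\Psi'\Lambda+\tfrac\sigma{\sqrt2}Z_1,\qquad X_2=(\Psi-\Psi')\Lambda+\tfrac\sigma{\sqrt2}Z_2 .$$
Given $\Lambda$, the rows of $X_1$ are independent centered Gaussians with covariance $\frac{\sigma^2}2I+\Lambda^\top\Lambda/D$. Their total relative entropy to pure noise is $O(N^2/(\sigma^4D))$. Given $(\Lambda,\Psi',Z_1)$, the relative entropy of $X_2$ to pure noise has expectation $O(N/(\sigma^2D))$. Two applications of (3) give $I(y;X)=o(N)$. ∎

### A.4 Proof of Theorem 2

By Proposition 1 and passage to subsequences, we may assume $\tau\le N$. Then $\sigma^2\le N/\sqrt D\ll1/L$. In this proof put $E=H/(\sigma^2D)$. We have
$$\|E\|_{\max}\lesssim L/\sqrt D\ll1/N,\qquad \max_{i,j}|x_i^\top\bar x_j|\lesssim1. \tag{9}$$

Fix $j$ and an index set $S$ not containing $j$. Conditional on $y$, $\bar X$ and $X_S$,
$$h:=X_S^\top x_j/\tau\sim\mathcal N(\mu,I+E_{SS}),\qquad \mu=X_S^\top\bar x_j/\tau. \tag{10}$$
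Call the conditioning *good* if $E_{SS}$ and $\mu$ obey the bounds implied by (9). In that case $\|E_{SS}\|_F=o(1)$ and $\|\mu\|_\infty\lesssim1/\tau$. Whp, all such conditionings are good.

**Step 1: the magnitudes $\Phi=|\operatorname{off}G|$ are uninformative.** Take $S=\{1,\dots,j-1\}$ and a good conditioning. Let $P$, $P'$ and $Q$ be the laws of the entrywise absolute values of $\mathcal N(\mu,I+E_{SS})$, $\mathcal N(\mu,I)$ and $\mathcal N(0,I)$, respectively.

Data processing gives $\mathrm{KL}(P\|P')\le\|E_{SS}\|_F^2$. Moreover,
$$\frac{dP'}{dQ}(h)=\prod_i e^{-\mu_i^2/2}\cosh(\mu_ih_i).$$
Using $\log\cosh x\le x^2/2$, we obtain
$$\mathrm{KL}(P\|Q)\le\|E_{SS}\|_F^2+\tfrac12\sum_i\mu_i^2(\mu_i^2+E_{ii})\le o(1)+O(N/\tau^4)=o(1). \tag{11}$$

Reveal the upper triangle of $\Phi/\tau$ one column at a time. Whenever the conditioning is not good, substitute a fresh sample from $Q$. This defines a symmetric matrix $\Phi'$ that equals $\Phi$ whp. Summing (11) by means of (3) gives $I(y;\Phi')=o(N)$.

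**Step 2: an approximate solution whose magnitudes depend only on $\Phi$.** Let $\operatorname{prox}$ be the proximal map of $f/(\lambda\sigma^2D)$ on zero-diagonal matrices. It ignores the diagonal of its argument, so the optimality condition for (1) is
$$C=\operatorname{prox}\big(C-(I+E)(C-I)\big)=\operatorname{prox}(E-EC).$$
Put $C^0=\operatorname{prox}(E)$. Since $f$ is sign-blind, the proximal map commutes with entrywise sign changes. Thus
$$C^0=\operatorname{sign}(G)\circ\Theta,$$
where $\Theta$ is a function of $\Phi$. This remains true when $\lambda$ is a function of $\Phi$. The proximal map is nonexpansive and $\|E\|=o(1)$, so $\|C-C^0\|_F\le\|EC\|_F$ implies
$$\|C-C^0\|_F\le2\|EC^0\|_F. \tag{12}$$

**Step 3: the approximation error.** We claim that
$$\|\bar Xc_j^0\|\lesssim\tau\|c_j^0\|\quad\text{for all }j. \tag{13}$$
Use (10) with $S=\{i:i\ne j\}$ and a good conditioning. Every entry of $\Phi$ outside row and column $j$ is now fixed. Hence column $\theta_j$ of $\Theta$ is a function of $|h|$.

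Suppose first that $h\sim\mathcal N(\mu,I)$. Given $|h|$, its signs are independent with means $\tanh(\mu_i|h_i|)$. Apply Hoeffding's inequality in the span of the $\bar x_i$, which has dimension at most $k$. With probability $1-O(N^{-4})$,
$$\|\bar Xc_j^0\|\lesssim\sum_i|\mu_ih_i\Theta_{ij}|+\sqrt L\,\|\theta_j\|\lesssim\big(\sqrt N/\tau+\sqrt L\big)\|\theta_j\|\lesssim\tau\|\theta_j\| .$$
The density of the true law (10) with respect to $\mathcal N(\mu,I)$ has second moment $\det(I-E_{SS}^2)^{-1/2}\le2$. By Cauchy–Schwarz, the true failure probability is $O(N^{-2})$. A union bound proves (13).

Lemma 2 and (13) now give
$$\|HC^0\|_F\le\|H-\bar G\|\|C^0\|_F+\|\bar X\|\|\bar XC^0\|_F\lesssim\tau\sqrt N\,\|C^0\|_F .$$
Let $W^0=|C^0|+|C^0|^\top$, which is a function of $\Phi$. Since $\sigma^2D=\tau\sqrt D$, inequality (12) yields
$$\|W-W^0\|_F\lesssim\sqrt{N/D}\;\|W^0\|_F. \tag{14}$$

For LSR with a free diagonal, the off-diagonal part of column $j$ is $1-C_{jj}$ times the zero-diagonal solution. By (9),
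$$1-C_{jj}=[(I+\lambda G)^{-1}]_{jj}=\frac{1+O(L/\sqrt D)}{1+\lambda\sigma^2D}.$$
So (14) holds in this case too, after dividing $W^0$ by $1+\lambda\sigma^2D$.

**Step 4: conclusion.** Condition on the data and suppose that (14) holds. If $W^0=0$, then $W_\delta=W^0_\delta=0$. Otherwise both are Gaussian, with standard deviations in the ratio $1+O(\sqrt{N/D})$. The relative entropy of the first law to the second is
$$O\!\left(\frac{N^3}{D\delta^2}+\frac{N^3}D\right)=o(N).$$
On the event that (14) fails or $\Phi'\ne\Phi$, replace $W$ by $W^0(\Phi')$. This event has vanishing probability. Now apply (3) with $T'=\Phi'$, taking for $Q$ the law of $W^0(\Phi')$ at precision $\delta$. ∎

### A.5 Proof of Proposition 2

Let $\gamma=\sigma^2D+1/\lambda\ge\tau\sqrt D$. The LSR solution is $C=I-(I+\lambda G)^{-1}$. Hence $W$ is a positive multiple of
$$|\operatorname{off}(H-H')|,\qquad H'=H^2(\gamma I+H)^{-1}.$$
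By Lemma 2, $\|H\|\lesssim N\ll\gamma$, and all but $k$ eigenvalues of $H$ are $O(\tau\sqrt N)$. Therefore
$$\|H'\|_F\lesssim(N^2+\tau^2N^{3/2})/\gamma\ll N/\tau .$$
Each row of $H'$ has $\ell_1$ norm $O(\tau LN^2/\gamma)=o(\tau N)$.

Condition on $\bar X$ and regard $\Phi=|\operatorname{off}G|$ as a function of the noise $Z$. The Maurey–Pisier inequality [16] states that
$$\mathbb E\|\Phi-\mathbb E\Phi\|\le\tfrac\pi2\,\mathbb E\|d\Phi(Z)[Z']\|,$$
where $Z'$ is an independent copy of $Z$. Here
$$d\Phi(Z)[Z']=\sigma\,\operatorname{sign}(\operatorname{off}G)\circ(X^\top Z'+Z'^\top X).$$
Given $Z$, the matrix $\operatorname{sign}(\operatorname{off}G)\circ(X^\top Z')$ has independent centered Gaussian columns with covariance at most $\|X\|^2I$. Its expected norm is thus at most $2\sqrt N\|X\|$. It follows that
$$\mathbb E\|\Phi-\mathbb E\Phi\|\lesssim\sigma N+\tau\sqrt N\lesssim\tau\sqrt N\ll N/\tau .$$

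Given $x_i$, the entry $G_{ij}$ has law $\mathcal N(x_i^\top\bar x_j,\sigma^2\|x_i\|^2)$. Its mean and standard deviation differ from $\bar G_{ij}$ and $\tau$ by $O(\sigma)$ in expectation. Since $\sigma^2\tau^2=\tau^3/\sqrt D\to0$,
$$\mathbb E\Phi_{ij}=\tau\sqrt{2/\pi}\left(1+\frac{\bar G_{ij}^2+o(1)}{2\tau^2}\right)\qquad(i\ne j).$$
By (10) and Gaussian concentration, all row sums of $\Phi$ are $(1+o(1))\tau N\sqrt{2/\pi}$.

Thus Lemma 3 applies with $\beta=N/\tau^2$ and $K=\bar G\circ\bar G/(2\tau^2)+o(\beta)$. Since $\|H\|_F\lesssim\tau N$, a precision $\delta\le1$ contributes $O(\sqrt N)=o(\beta)$ to $K$ and $o(N)$ to its row sums. For $d\ge2$, the coefficient of $P_0$ in (5) is strictly the largest. ∎

### A.6 Proof of Theorem 3

We compare $W$ with the affinity of pure noise. We then show that the approximate eigenvectors of that affinity are too few to correlate with the labels.

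Rotate $\mathbb R^D$ so that $\bar X$ is supported on the first $k$ coordinates. Let $X_0$ be the first $k$ rows of $X$, and write the remaining rows as $\sigma Z$. Then $Z$ is standard Gaussian and independent of $(y,X_0)$. Put
$$q=\min(D,N)\ge\sqrt NL^4,\qquad p=\max(D,N),\qquad t=\lambda\sigma^2p,$$
$$M=(I+\lambda\sigma^2Z^\top Z)^{-1}.$$
Let $m$ and $s$ be the mean and standard deviation of the eigenvalues of $M$, and define
$$A=\sqrt N\,(M-mI)/s,\qquad Y=\operatorname{off}|A|/\sqrt N .$$
The law of $A$ is invariant under orthogonal conjugation. Also $\operatorname{tr}A=0$ and $\|A\|_F=N$.

All nonzero eigenvalues of $Z^\top Z$ are of order $p$. There are two cases.

- If $D<N$, a constant fraction of the eigenvalues of $M$ equal $1$. The other $D-k$ fall short of $1$ by an amount of order $t/(1+t)$. Here $m\asymp1$.
- If $D>N$, the eigenvalues of $Z^\top Z$ have range and standard deviation of order $\sqrt{DN}$. On that range, the derivative of $x\mapsto(1+\lambda\sigma^2x)^{-1}$ has magnitude of order $\lambda\sigma^2/(1+t)^2$. Here $m\asymp1/(1+t)$.

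In both cases,
$$s\asymp m\sqrt{q/p}\,\frac t{1+t},\qquad \|A\|\lesssim N/\sqrt q. \tag{15}$$

For any orthogonally invariant symmetric matrix $T$, the Hanson–Wright inequality and polarization give
$$\|T-(\operatorname{tr}T/N)I\|_{\max}\lesssim L\|T\|_F/N. \tag{16}$$
In particular,
$$\|A\|_{\max}\lesssim L,\qquad \|A^2/N-I\|_{\max}\lesssim L/\sqrt q. \tag{17}$$

The off-diagonal part of each row of $A$ has uniform direction and, by (17), norm $(1+o(1))\sqrt N$. So every row of $\operatorname{off}|A|$ has sum $(\sqrt{2/\pi}+o(1))N$. Every row also has $O(N^{3/4})$ entries of magnitude at most $N^{-1/4}$.

**Lemma 4.** *Whp, the following holds simultaneously for all $\Delta\succeq0$ with $\max_i\Delta_{ii}\le\theta\le N^{-1/4}$:*
$$\big\|\operatorname{off}(|A\pm\Delta|-|A|)\big\|\lesssim\theta N^{3/4}\sqrt L .$$

*Proof.* Let $\Sigma=\operatorname{sign}(\operatorname{off}A)$. For $i\ne j$, delete coordinates $i,j$ from rows $i,j$ of $A$. The remaining vectors form a uniformly rotated pair. By (17), their cosine is
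$$\rho=(A^2)_{ij}/N+O(L^2/q).$$

Such a pair can be generated by applying $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ to two planar vectors with cosine $\rho$, where $\Gamma$ is an $(N-2)\times2$ Gaussian matrix. The factor $(\Gamma^\top\Gamma)^{-1/2}$ changes their angle by $O(\sqrt{L/N})$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the polar angles of the rows of $\Gamma$. A union bound gives, for all $i\ne j$,
$$(\Sigma^2)_{ij}=\tfrac2\pi N\arcsin\rho+O(\sqrt NL)=\tfrac2\pi(A^2)_{ij}+O(\sqrt NL).$$
The diagonal entries of both matrices are $O(N)$. Hence
$$\|\Sigma\|^2\lesssim\|A\|^2+N^{3/2}L\lesssim N^{3/2}L .$$

Off the diagonal, $|A\pm\Delta|-|A|$ equals $\pm\Sigma\circ\Delta$ plus a remainder whose entries are bounded by $2\theta\,1_{\{|A_{ij}|\le\theta\}}$. Since $\Delta\succeq0$, Schur's inequality gives $\|\Sigma\circ\Delta\|\le\theta\|\Sigma\|$. The remainder is symmetric with absolute row sums $O(\theta N^{3/4})$, which bounds its norm. ∎

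**Lemma 5.** *The empirical eigenvalue distribution of $Y$ converges to the semicircle law of variance $v=1-2/\pi$.*

*Proof.* Delete the last column $z$ of $Z$, and form $Z',M',s',A',Y'$ from the remaining columns. Let $b$ be the off-diagonal part of the last column of $M$. Block inversion gives
$$b=-M_{NN}\lambda\sigma^2M'Z'^\top z,\qquad M_{-N,-N}=M'+bb^\top/M_{NN}.$$

By (15) and (17), $M_{NN}\asymp m$. The rank-one term, multiplied by $\sqrt N/s$, has entries $O(L^2/\sqrt N)$. Comparing off-diagonal Frobenius norms shows that $s'/s\to1$. Lemma 4, applied to $A'$, then gives
$$Y_{-N,-N}=\kappa Y'+o(1)$$
in operator norm, with $\kappa\to1$.

Fix $\zeta$ in the upper half-plane. The resolvent of this minor at $\zeta$ is $R'+o(1)$, where $R'=(Y'-\zeta)^{-1}$ is independent of $z$. The row sums of $Y'$ are $(1+o(1))\sqrt{2N/\pi}$. Applying $R'$ to $(Y'-\zeta)\mathbf 1$ therefore shows that $\|R'\mathbf 1\|=o(\sqrt N)$.

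The last column of $Y$, without its diagonal entry, is $(1+o(1))|\xi|/\sqrt N$. Here, given $Z'$, we have $\xi\sim\mathcal N(0,T)$, where $T$ is $M'Z'^\top Z'M'$ scaled to have trace $N-1$. This matrix has $\asymp q$ nonzero eigenvalues, all of the same order. By (16),
$$\|T\|\lesssim N/q,\qquad \|T-I\|_{\max}\lesssim L/\sqrt q .$$

Condition on $Z'$. The Gaussian Poincaré inequality shows that $|\xi|^\top R'|\xi|/N$ has variance $O(\|T\|/N)=o(1)$. The vector $\mathbb E|\xi|$ is within $o(\sqrt N)$ of $\sqrt{2/\pi}\,\mathbf 1$. Because the absolute value is even, $|\operatorname{Cov}(|\xi_i|,|\xi_j|)|\lesssim T_{ij}^2$ for $i\ne j$. Thus
$$\|\operatorname{Cov}(|\xi|)-vI\|_F^2\le o(N)+O(N^2L^4/q^2)=o(N).$$
It follows that $|\xi|^\top R'|\xi|/N=v\operatorname{tr}R'/N+o(1)$.

Let $g=\operatorname{tr}(Y-\zeta)^{-1}/N$. By interlacing and the Schur complement formula,
$$[(Y-\zeta)^{-1}]_{NN}=(-\zeta-vg)^{-1}+o(1).$$
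These quantities are bounded and the indices are exchangeable. Averaging gives $g=(-\zeta-vg)^{-1}+o(1)$, which identifies the semicircle law. ∎

**Comparison with pure noise.** The Woodbury identity gives $(I+\lambda G)^{-1}=M-\Delta$, where
$$\Delta=MX_0^\top(\lambda^{-1}I+X_0MX_0^\top)^{-1}X_0M\succeq0 .$$
The columns of $X_0$ have norm $O(\sqrt L)$, and $\|X_0\|_F\lesssim\sqrt N$. The off-diagonal part of $Ae_i$ has uniform direction independently of $X_0$. Hence, for all $i$,
$$\|X_0Me_i\|\le m\|X_0e_i\|+\frac s{\sqrt N}\|X_0Ae_i\|\lesssim m\sqrt L .$$

We claim that
$$\frac{\sqrt N}s\max_i\Delta_{ii}\lesssim L/\tau. \tag{18}$$
If $D>N$ or $t\le1$, then $m(1+t)\lesssim1$. The bound $\Delta_{ii}\lesssim\lambda m^2L$, together with (15) and $pq=DN$, gives (18).

If $D<N$ and $t>1$, then $M$ dominates the projection onto $\ker Z$. This is a uniformly random subspace of dimension $\asymp N$, independent of $X_0$. Since $r>0$, we have $X_0X_0^\top\succeq cNI$, and hence $X_0MX_0^\top\succeq c'NI$, for constants $c,c'>0$. Thus $\Delta_{ii}\lesssim L/N$. Now $s\asymp\sqrt{D/N}$ and $\sqrt D\ge\tau$ give (18).

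Rescale $W$ to equal $\operatorname{off}|A-\sqrt N\Delta/s|/\sqrt N$. Since $\tau\ge N^{1/4}L^2$, Lemma 4 and (18) give
$$\|W-Y\|\lesssim L^{-1/2}\to0 .$$
By (18), all degrees of $W$ agree up to a factor $1+o(1)$. So the columns of $V$ are orthonormal up to $o(1)$, and each column $u$ satisfies
$$\|(Y-\mu)u\|\le o(1)(1+|\mu|) \tag{19}$$
for some real $\mu$.

**Counting approximate eigenvectors.** Fix $\eta>0$. Choose finitely many overlapping intervals, two of them unbounded, each of semicircle mass at most $\eta/2$. Choose them so that, for some $c_\eta>0$, every interval with center $\mu$ and radius $c_\eta(1+|\mu|)$ lies in one of them.

By Lemma 5, the corresponding spectral subspaces of $Y$ have dimension at most $\eta N$ whp. By (19), every column of $V$ is within $o(1)$ of one of these subspaces. Their balls of radius $2$ have $\eta$-nets of size at most $(6/\eta)^{\eta N}$.

Letting $\eta\to0$ sufficiently slowly gives a set $\mathcal V$ of $e^{o(N)}$ vectors of norm at most $2$. This set depends only on $Z$, and whp it contains an $o(1)$ approximation to every column of $V$. Since $Z$ is independent of $y$, Hoeffding's inequality and a union bound yield
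$$\max_{u\in\mathcal V,\ \ell\le n}\Big|\sum_j\big(1_{\{y_j=\ell\}}-1/n\big)u_j\Big|=o(\sqrt N).$$
This proves $\mathrm{OV}\to0$.

Finally, let $V'\in\mathcal V^n$ be nearest to $V$. Then $I(y;Z,V')=o(N)$. After the Gaussian perturbation, the laws centered at $V$ and $V'$ have relative entropy $N\|V-V'\|_F^2/(2\delta^2)$, which is $o(N)$ whp. Replace $V$ by $V'$ on the exceptional event and apply (3). ∎

## Appendix B. Comparison with Existing Results

### B.1 Comparison with results for subspace clustering

The analyses of the affine constraint in [1, 4] concern noiseless data and rest on the subspace-preserving property. Theorem 1 uses an observation from [4]: the $\ell_1$ penalty becomes inactive at nonnegative affine representations.

The guarantees for noisy SSC [5, 6] and for thresholding [7] control false connections. They operate at noise levels where individual inner products carry appreciable information. Here $\tau\to\infty$, and clustering must combine many weak connections. To our knowledge, a polynomial separation between (1) and (2) in noise tolerance has not been proved before. Nor are we aware of an accuracy lower bound covering all convex sign-blind regularizers.

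### B.2 Comparison with results for mixtures and random matrices

The scale $\sigma^4D\asymp N$ is known for high-dimensional Gaussian mixtures, where spectral methods attain it [10, 11]. Proposition 1 is the corresponding bound for the present model. The new point in Theorem 1 is that the constrained self-expressive methods reduce to such a spectral method, with no tuning when $D\gg N^2L^2$.

It is also known that an even entrywise function suppresses a weak low-rank signal to first order [18]. The resulting fourth-root scaling appears in nonlinear spiked matrix models [12, 13, 19]. In those models a prescribed function is applied to each entry, whereas the entries here are the coupled output of an optimization problem. Steps 2 and 3 of Theorem 2 handle this coupling for an arbitrary convex sign-blind regularizer. Lemmas 4 and 5 handle it for least squares, including when the Gram matrix is singular.

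The columnwise entropy argument in Step 1 follows the approach to Wishart matrices in [15]. Lemma 5 adapts the resolvent method used for inner-product kernel matrices in [14].
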